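\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathsf W}
\newcommand{\Div}[2]{\mathsf D(#1\mid #2)}
\newcommand{\Gibbs}[2]{\mathsf{Gibbs}(#1,#2)}
\newcommand{\mse}{\mathrm{m.s.e.}}
\newcommand{\cE}{\mathcal E}
\newcommand{\normal}{\mathcal N}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf An Asymptotically Exact Error Formula for MPPI,\\ Uniform in the Dimension and over Smooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

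\begin{document}
\maketitle

\begin{abstract}
We determine the mean square error of the model predictive path integral (MPPI) algorithm, with its self-normalized weights, for linear dynamics, any horizon and any convex state cost with Lipschitz gradient. The error is given by a deterministic formula involving one scalar equation. As the number of particles grows, the ratio of the error to the formula tends to one, uniformly in the dimension (at least two), the horizon, the initial state, the nominal control and all costs with a given curvature bound. The formula therefore stays valid when the weights collapse. For the single-stage quadratic problem of Joshi, Taghvaei and Mehta, it gives closed-form asymptotics with exact constants, and shows precisely when their expression describes the implemented algorithm.
\end{abstract}

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ and let $c:\R^n\to\R$ be convex. The associated Gibbs measure is
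\begin{equation}\label{eq:gibbs}
\Gibbs{\gamma}{c}:=\operatorname*{argmin}_{\mu}\{\Div{\mu}{\gamma}+\mu(c)\}=\frac{w\,\gamma}{\gamma(w)},\qquad w:=e^{-c}.
\end{equation}
In path integral control \cite{kappen}, the control input is read off from the mean of such a measure. The model predictive path integral (MPPI) algorithm \cite{williams} estimates that mean in three steps:
\begin{enumerate}
\item Draw $\xi^1,\dots,\xi^N$ independently from $\gamma$.
\item Form the weights $\eta^i:=w(\xi^i)/\sum_{j=1}^N w(\xi^j)$.
\item Return $\sum_{i=1}^N\eta^i\xi^i$.
\end{enumerate}

The random denominator in step 2 is the obstacle to an error analysis. It is commonly replaced by its expectation $N\gamma(w)$, but in high dimension this is accurate only for exponentially large $N$. We use a different replacement, the \emph{saturated weight}
\begin{equation}\label{eq:sat}
p(\xi):=\frac{w(\xi)}{\tau+w(\xi)},\qquad\text{where $\tau>0$ solves}\quad N\gamma(p)=1 .
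\end{equation}
We prove that it reproduces the bias and the variance of the algorithm, however $N$ compares with the dimension.

\subsection{Aims and contributions}

Joshi, Taghvaei and Mehta \cite{JTM} study the single-stage stochastic optimal control problem (SOCP)
\begin{equation}\label{eq:single}
\min_{u\in\R^d}\ \E\big[\tfrac12|X_1|^2+\tfrac12|u|^2\big],\qquad X_1=x_0+u+V_1,\quad V_1\sim\normal(0,I_d),
\end{equation}
whose solution is $u^{\rm opt}=-x_0/2$. Their main result \cite[Prop.~6]{JTM} is an expression for the mean square error (m.s.e.) of MPPI, together with a bound for an interacting particle system (IPS). When $x_0$ and the nominal control $\bar u$ vanish, the MPPI expression is
\begin{equation}\label{eq:old}
\frac{d}{3N}\Big(\frac43\Big)^{d/2}.
\end{equation}
It is derived after the denominator has been replaced by its expectation \cite[(18)]{JTM}. It cannot be the error of the algorithm for all $N$ and $d$: the output is a convex combination of the samples, so its m.s.e.\ is $O(d+\log N)$. Several stages, general coefficients and nonlinear costs are left in \cite{JTM} for future work.

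Our aim is a formula for the algorithm as it is implemented. There are two contributions.
\begin{enumerate}
\item Prop.~\ref{prop:main} is the main result. For multistage problems with linear dynamics and a smooth convex cost, it gives the m.s.e.\ of MPPI up to a factor $1+O((\log N)^{-1/8})$. The implied constant depends only on a bound for the curvature of the cost. No relation is assumed between $N$ and the dimension, the horizon, or any divergence between the prior and the Gibbs measure.
\item Prop.~\ref{prop:single} evaluates the formula for \eqref{eq:single} in high dimension. For $x_0=\bar u=0$, the error drops from order $d$ to zero near $N=1.101^d$, whereas \eqref{eq:old} suggests $1.155^d$. The expression \eqref{eq:old} becomes asymptotically correct only beyond $N\approx1.197^d$.
\end{enumerate}
To complete the comparison made in \cite{JTM}, we also record an elementary identity for the IPS error (Prop.~\ref{prop:ips}).

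\subsection{Related literature}

The comparison in \cite{JTM} is extended to multistage linear quadratic problems in \cite{JKHTM}, where the error is shown to grow exponentially in $d$ for MPPI and polynomially for an IPS. Finite-sample upper bounds for MPPI are given in \cite{yoon,patil,lei,fiedler}. For general importance sampling, the m.s.e.\ of bounded test functions is bounded through the $\chi^2$ divergence in \cite{agapiou}. The critical sample size is identified through the relative entropy in \cite{CD}, and weight collapse is proved in \cite{BBL}. These works give bounds or thresholds. We know of no earlier formula for the error that is asymptotically exact uniformly in the dimension and over a class of costs.

Sums of exponentially many weights are the subject of the random energy model \cite{derrida,BBM}; see \cite{BM} for Gaussian kernels. For that model the behavior of $\E\sum_i(\eta^i)^2$ is known in the physics literature, in the frozen phase \cite{DM}, at the transition \cite{MG}, and in the range dominated by rare events \cite{fyodorov}. The regimes in Prop.~\ref{prop:single} are the counterparts of these, and we do not claim the phase picture as new. Softmax attention on Gaussian tokens corresponds to a linear $c$. Sharp exponents and frozen limits for it, in fixed dimension, are proved in \cite{yang}.

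The form \eqref{eq:sat} is that of a Fermi--Dirac occupation number, and of H\'ajek's approximation to inclusion probabilities in rejective sampling \cite{hajek}. Those approximations concern the selection of many items, whereas here the total mass is one. Our proof borrows McCann's displacement convexity \cite{mccann} and a stochastic control argument of Chen \cite{chen}, which Lemma~\ref{lem:varent} adapts to semiconvex functions. Non-asymptotic bounds for general ensemble Kalman updates are in \cite{AS}.

\subsection{Outline}

Sec.~\ref{sec:control} relates the multistage problem to \eqref{eq:gibbs}. Sec.~\ref{sec:alg} describes the algorithms and states the main result. Sec.~\ref{sec:single} treats \eqref{eq:single}. The proofs are in the appendices.

\medskip\noindent\textbf{Notation:} $\mu(g)$ is the integral of $g$ against $\mu$, $\mathsf D$ is the relative entropy, and $\W$ is the quadratic Wasserstein distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $t_+=\max\{t,0\}$, and for sequences $a\sim b$ means $a/b\to1$. The letter $C$ denotes universal constants that may change from line to line.

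\section{Relation of $\Gibbs{\gamma}{c}$ to multistage control}\label{sec:control}

Consider the following SOCP over deterministic inputs $u_t\in\R^d$, with a state of any dimension:
\begin{subequations}\label{eq:multi}
\begin{align}
\min_{u_0,\dots,u_{T-1}}\ &\E\Big[\psi(X_1,\dots,X_T)+\tfrac12\sum_{t=0}^{T-1}|u_t|^2\Big]\\
\text{s.t.}\quad &X_{t+1}=A_tX_t+B_t(u_t+V_{t+1}),\qquad X_0=x_0 .
\end{align}
\end{subequations}
The $V_t$ are i.i.d.\ $\normal(0,I_d)$ and $\psi$ is convex. A temperature, and a general noise covariance with the matching control cost, can be absorbed into $\psi$ and $B_t$.

Stack the inputs into a vector in $\R^n$, $n=dT$. The state cost is then a convex function $\Psi$ of the total input $u+V$. For a nominal control $\bar u\in\R^n$, set
\begin{equation}\label{eq:c}
c(\xi):=\Psi(\bar u+\xi)+\bar u^\top\xi .
\end{equation}
If $\xi$ has law $\Gibbs{\gamma}{c}$, then $\bar u+\xi$ has law $\Gibbs{\gamma}{\Psi}$, whose density is proportional to $\exp(-\Psi(u)-\frac12|u|^2)$. When $\psi$ is quadratic, this law is Gaussian and the objective in \eqref{eq:multi} is $\Psi(u)+\frac12|u|^2$ plus a constant. In that case the Gibbs mean is the optimal control.

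\begin{remark}
For other costs the Gibbs mean need not be optimal. We therefore measure the error against an arbitrary reference, which may be taken to be either of the two.
\end{remark}

\begin{remark}
The only model parameter in our estimates is a Lipschitz constant $\kappa$ of $\nabla c$. For \eqref{eq:single}, $\kappa=1$. Suppose that $\psi$ is a sum of stage costs with $\kappa_0$-Lipschitz gradients, that $\|A_t\|\le\bar A<1$ and that $\|B_t\|\le\bar B$. Then one may take $\kappa=\kappa_0\bar B^2/(1-\bar A)^2$ for every dimension, horizon, $x_0$ and $\bar u$.
\end{remark}

\section{Sampling algorithms and their errors}\label{sec:alg}

\subsection{MPPI}

Let $P\in\R^{d\times n}$ select the first input $u_0$. More generally, $P$ may be any matrix with orthonormal rows, and $d$ is then its number of rows; the choice $P=I_n$ gives the whole control sequence. The MPPI control and its error relative to $u\in\R^d$ are
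\begin{equation}\label{eq:mppi}
\hat u:=P\Big(\bar u+\sum_{i=1}^N\eta^i\xi^i\Big),\qquad \mse_{\rm MPPI}(u):=\E|\hat u-u|^2 .
\end{equation}
For \eqref{eq:single}, this is the estimator \cite[(13)]{JTM}.

As $\tau$ runs over $(0,\infty)$, $N\gamma(p)$ decreases strictly from $N$ to $0$. Hence \eqref{eq:sat} has a unique solution for $N\ge2$. Define
\begin{equation}\label{eq:defs}
u_\tau:=P\big(\bar u+N\gamma(p\,\xi)\big),\qquad
v:=N\gamma\big(p^2\,|P(\bar u+\xi)-u_\tau|^2\big),\qquad
\alpha:=N\gamma(p^2).
\end{equation}
These play the roles of the mean of $\hat u$, its total variance, and the reciprocal of the effective sample size. Note that $1/N\le\alpha<1$. The error formula is
\begin{equation}\label{eq:formula}
\boxed{\ \cE(u):=|u_\tau-u|^2+v\ }
\end{equation}
and it involves integrals over a single particle only.

\subsection{Interacting particle system (IPS)}

For \eqref{eq:single}, the IPS of \cite{JTM} draws $Y^1,\dots,Y^N$ from $\normal(x_0,I_d)$ and $W^1,\dots,W^N$ from $\normal(0,I_d)$, all independently. Let $\hat Y,\hat W$ be the sample means, and let $\Sigma$ be the sample covariance of the $Y^i$ with divisor $N-1$. The control is
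\[
\hat u_{\rm IPS}:=\hat Y-\Sigma(I_d+\Sigma)^{-1}(\hat Y+\hat W)-x_0 .
\]

\subsection{Error formulae in every dimension}

\begin{proposition}[Main result]\label{prop:main}
Let $N\ge2$ and $1\le d\le n$, and let $c:\R^n\to\R$ be convex with $\kappa$-Lipschitz gradient. Put
\[
\epsilon:=\sqrt{\frac{1+\kappa}{\log N}},\qquad \delta:=\min\Big\{\sqrt\alpha,\ \sqrt{\epsilon/\alpha}\Big\}\le\epsilon^{1/4}.
\]
The following hold for every $u\in\R^d$, with a universal constant $C$.
\begin{enumerate}
\item We have
\[
|\mse_{\rm MPPI}(u)-\cE(u)|\le C\delta\,\big(\cE(u)+\alpha\big).
\]
With $\sqrt\alpha$ in place of $\delta$, this holds for every convex $c:\R^n\to\R$, smooth or not.
\item If $d\ge2$, then $v\ge(d-1)\alpha/(1+\kappa)^2$. Consequently,
\begin{equation}\label{eq:main}
\left|\frac{\mse_{\rm MPPI}(u)}{\cE(u)}-1\right|\le C\Big(1+\frac{(1+\kappa)^2}{d-1}\Big)\Big(\frac{1+\kappa}{\log N}\Big)^{1/8}.
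\end{equation}
\item If $d\ge2$, then $C_\kappa^{-1}\cE(u)\le\mse_{\rm MPPI}(u)\le C_\kappa\,\cE(u)$ for all $N\ge2$, where $C_\kappa$ depends only on $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
See App.~\ref{app:main}, which uses the lemmas of App.~\ref{app:family}--\ref{app:slow}.
\end{proof}

\begin{remark}[Idea of the proof]
The weight $\eta^1$ has exactly the form \eqref{eq:sat}, with $\tau$ replaced by the sum of $w$ over the other particles. When $\alpha$ is small, this sum is close to $\tau$. Otherwise the sum does not concentrate, and $p(\xi^1)$ is not a pathwise approximation of $\eta^1$. In that case convexity and smoothness force the quantities in \eqref{eq:defs}, suitably normalized, to be almost independent of $\tau$ over the likely range of the sum.
\end{remark}

\begin{remark}[Role of the hypotheses]
Uniform convergence of the ratio fails for $d=1$. Take $n=1$, $c(\xi)=-t\xi$ and $u=u_\tau$. Let $t\to\infty$ and then $N\to\infty$. The output becomes the sample maximum, whose variance is $\sim\pi^2/(12\log N)$, while $v\sim1/(2\log N)$.

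It also fails without a bound on $\kappa$. Take $n=3$, let $P$ select $(\xi_2,\xi_3)$, and let $u=u_\tau$. Let $c(\xi)=t(\xi_1-\zeta)_+^2$ with $\Phi(\zeta)=2/N$. The ratio equals $\E\sum_i(\eta^i)^2/\alpha$. In the same double limit $\alpha\to\frac12$, while the numerator tends to $\E[1/\max\{1,\Pi\}]\approx0.63$, where $\Pi$ is Poisson with mean $2$.
\end{remark}

The IPS bound in \cite[Prop.~6]{JTM} is $2d/N+\frac54|x_0|^2$. The next identity gives a smaller bound, which tends to zero as $N\to\infty$ for every $x_0$.

\begin{proposition}\label{prop:ips}
For \eqref{eq:single} and $N\ge2$,
\[
\E|\hat u_{\rm IPS}-u^{\rm opt}|^2=\frac{(1+r)d}{2N}+\frac r4|x_0|^2,
\]
where $r:=\frac1d\E\tr\big[(I_d-\Sigma)^2(I_d+\Sigma)^{-2}\big]\le\min\{1,\frac{d+1}{N-1}\}$.
\end{proposition}
\begin{proof}
See App.~\ref{app:ips}.
\end{proof}

\section{Scaling laws for the single-stage problem}\label{sec:single}

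For \eqref{eq:single}, $n=d$ and $P=I_d$. Up to an additive constant,
\[
c(\xi)=\tfrac12|\xi+z|^2,\qquad z:=x_0+2\bar u=2(\bar u-u^{\rm opt}).
\]
For $\beta\ge0$, define
\begin{gather*}
\Lambda(\beta):=\log\gamma(e^{-\beta c})=-\frac d2\log(1+\beta)-\frac{\beta|z|^2}{2(1+\beta)},\\
K(\beta):=\beta\Lambda'(\beta)-\Lambda(\beta),\qquad
\sigma_\beta^2:=\Lambda''(\beta),\qquad
b_\beta^2:=\frac{(1-\beta)^2}{4(1+\beta)^2}|z|^2 .
\end{gather*}
There are two critical sample sizes, given by $\log N_k:=\Lambda'(k)-\Lambda(1)$ for $k=1,2$:
\[
\log N_1=\Big(\frac{\log2}{2}-\frac14\Big)d+\frac{|z|^2}{8},\qquad
\log N_2=\Big(\frac{\log2}{2}-\frac16\Big)d+\frac{7|z|^2}{36}.
\]
The first is the relative entropy threshold of \cite{CD}. Set $t_k:=\log(N/N_k)/\sigma_k$. The usual fixed-dimension approximation of the error, which comes from the delta method, is
\[
\cE_\infty:=\frac1N\Big(\frac43\Big)^{d/2}e^{|z|^2/6}\Big(\frac d3+\frac{|z|^2}{36}\Big).
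\]

\begin{proposition}\label{prop:single}
Consider \eqref{eq:single} along a sequence with $d,N\to\infty$ and $|z|^2=O(d)$. Write $\mse=\mse_{\rm MPPI}(u^{\rm opt})$.
\begin{enumerate}
\item If $\log N=K(\beta)$ with $\beta\to\beta_0\in[0,1)$, then
\[
\mse\sim\frac{1-\beta}{1+\beta}\,d+b_\beta^2 .
\]
\item If $t_1\to t\in\R$, then
\[
\mse\sim\frac{d}{2\sigma_1}\,\frac{\varphi(t)}{\Phi(t)},\qquad\text{where }\sigma_1^2=\frac{d+|z|^2}{8}.
\]
\item If $t_1\to\infty$ and $\log N=\Lambda'(\beta)-\Lambda(1)$ with $\beta\to\beta_0\in[1,2)$, then
\[
\mse\sim\frac{\Gamma(\beta)\Gamma(2-\beta)}{\sqrt{2\pi}\,\sigma_\beta}\,Ne^{-K(\beta)}\Big(\frac d{1+\beta}+b_\beta^2\Big).
\]
\item Along every such sequence, $\mse/\cE_\infty-\Phi(t_2)\to0$. In particular, $\mse\sim\cE_\infty$ if and only if $t_2\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See App.~\ref{app:single}.
\end{proof}

\begin{remark}[Comparison with \cite{JTM}]
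For $x_0=\bar u=0$, $\cE_\infty$ equals \eqref{eq:old}, so part 4 gives the exact range of validity of that expression. The discrepancy outside this range can be large. At $N=\lceil(4/3)^{d/2}\rceil$, \eqref{eq:old} is about $d/3$, while part 3 applies with $1/(1+\beta_0)=\log\frac32$ and gives an error below $e^{-d/100}$ for large $d$. For general $(x_0,\bar u)$, the error of the algorithm depends on these two vectors only through $|z|$, which is not the case for the expression in \cite{JTM}.
\end{remark}

\begin{remark}[Sample size for a fixed accuracy]
Let $t_1=\theta\sqrt{\log d}$ with $\theta>0$ fixed. Taylor expansion of $\Lambda$ at $1$ gives $\log N-K(\beta)=-t_1^2/2+o(1)$ in part 3. The error is then of order $d^{(1-\theta^2)/2}$. For $z=0$, it passes from diverging to vanishing at
\[
\log N=\Big(\frac{\log2}{2}-\frac14\Big)d+(1+o(1))\sqrt{\frac{d\log d}{8}} .
\]
By Prop.~\ref{prop:ips}, the IPS reaches a fixed accuracy with $O(d(1+|x_0|^2))$ particles. The exponential separation asserted in \cite{JTM} thus holds for the implemented algorithms, with a smaller base.
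\end{remark}

\section{Conclusion and future work}

The saturated weight \eqref{eq:sat} gives one error formula for MPPI that holds from complete weight collapse to the central limit regime. The uniform rate in \eqref{eq:main} is slow. We have not optimized its exponent or its constant, and we have not tested the formula numerically at moderate $N$. The proof uses convexity throughout, so nonlinear dynamics remain open.

\appendix

\section{Standard facts}\label{app:facts}

\begin{enumerate}
\item[(F1)] \emph{Gibbs principle.} For measurable $U:\R^n\to[0,\infty)$, the minimum of $\Div{\mu}{\gamma}+\mu(U)$ is $-\log\gamma(e^{-U})$. It is attained at $\mu\propto e^{-U}\gamma$.
\item[(F2)] \emph{Displacement convexity} \cite{mccann}, \cite[Ch.~5]{villani}. Let $\mu,\mu'$ have finite entropy relative to $\gamma$, and let $\bar\mu$ be the law of the midpoint of their optimal coupling. Then
\[
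\Div{\bar\mu}{\gamma}\le\tfrac12\Div{\mu}{\gamma}+\tfrac12\Div{\mu'}{\gamma}-\tfrac18\W^2(\mu,\mu').
\]
\item[(F3)] \emph{Poincar\'e inequality} \cite{BL}. If $\mu\propto e^{-U}\gamma$ with $U$ convex, then $\var_\mu(g)\le1$ for every real $1$-Lipschitz function $g$.
\item[(F4)] \emph{Bou\'e--Dupuis formula} \cite{BD}, in the form of \cite[Lemma~1]{chen}. Let $\mathcal B$ be a Brownian motion in $\R^n$. For Lipschitz $g$ and $\beta>0$,
\[
\frac1\beta\log\gamma(e^{\beta g})=\sup_\zeta\E\Big[g\Big(\mathcal B_1+\int_0^1\zeta_t\,dt\Big)-\frac1{2\beta}\int_0^1|\zeta_t|^2dt\Big].
\]
The supremum is over progressively measurable $\zeta$ with $\E\int_0^1|\zeta_t|^2dt<\infty$.
\item[(F5)] \emph{Lower tail} \cite{maurer}. For independent $Z_i\ge0$ and $t>0$,
\[
\Prob\Big(\sum Z_i\le\sum\E Z_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\E Z_i^2}\Big).
\]
\item[(F6)] \emph{Transport inequality} \cite{talagrand}. If $\mu'$ is Gaussian with covariance at most $I_n$, then $\W^2(\mu,\mu')\le2\Div{\mu}{\mu'}$.
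\end{enumerate}

\section{The family of saturated weights}\label{app:family}

In App.~\ref{app:family}--\ref{app:main} we add a constant to $c$ so that $\tau=1$. This changes neither \eqref{eq:mppi} nor \eqref{eq:defs}. App.~\ref{app:family} and \ref{app:loo} use only the convexity of $c$.

For $s\in\R$, define
\[
p_s:=\frac{w}{e^s+w}=\frac1{1+e^{c+s}},\qquad L(s):=\log N\gamma(p_s),\qquad
\nu_s:=\frac{p_s\,\gamma}{\gamma(p_s)},\qquad \lambda_s:=\frac{p_s^2\,\gamma}{\gamma(p_s^2)} .
\]
With $f(\xi):=P(\bar u+\xi)-u_\tau$, define also
\begin{gather*}
y(s):=\nu_s(p_s),\qquad m(s):=1-y(s),\qquad q(s):=\nu_s\big((1-p_s)^2\big)\ge m(s)^2,\\
a(s):=\nu_s(f),\qquad h(s):=\nu_s(p_s|f|^2)=y(s)\lambda_s(|f|^2),\qquad R(s):=|a(s)|^2+\frac{|a'(s)|^2}{q(s)} .
\end{gather*}
At $s=0$ we have $L=0$, $y=\alpha$, $a=0$ and $h=v$. Put $\bar v:=v+\alpha$. Since $f$ is $1$-Lipschitz, both $\mu(f)$ and $\mu(|f|^2)^{1/2}$ are $1$-Lipschitz functions of $\mu$ for the distance $\W$.

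From $\partial_sp_s=-p_s(1-p_s)$ we get $\frac{d}{ds}\nu_s(g)=\cov_{\nu_s}(p_s,g)$ for fixed $g\in L^1(\gamma)$. Hence
\begin{equation}\label{eq:deriv}
L'=-m,\qquad m'=m+m^2-2q,\qquad a'=\cov_{\nu_s}(p_s,f)=y\,\big(\lambda_s(f)-a\big).
\end{equation}

\begin{lemma}\label{lem:transport}
The function $L$ is concave, so that $m$ is nondecreasing. The number $\log(y(s)/\alpha)$ lies between $0$ and $L(s)$. For all $s,s'$,
\begin{align}
\W^2(\nu_s,\nu_{s'})&\le\Delta:=\min\big\{4|L(s)-L(s')|,\ 2|s-s'|\,|m(s)-m(s')|\big\},\label{eq:Wnu}\\
\W^2(\lambda_s,\lambda_{s'})&\le\Delta+4|\log y(s)-\log y(s')|.\label{eq:Wlambda}
\end{align}
\end{lemma}
\begin{proof}
For a function $H$ on $\R$, write $\operatorname{gap}(H):=H(\frac{s+s'}2)-\frac12H(s)-\frac12H(s')$. The function $U(\xi,s):=-\log p_s(\xi)=\log(1+e^{c(\xi)+s})$ is jointly convex. Apply (F1) to $U(\cdot,\frac{s+s'}2)$, using as a competitor the midpoint law of $\nu_s$ and $\nu_{s'}$. Joint convexity, (F2), and the equality case of (F1) at $s$ and $s'$ give
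\[
\W^2(\nu_s,\nu_{s'})\le8\operatorname{gap}(L).
\]
In particular $L$ is concave. Since $\log N\gamma(p_s^2)=L+\log y$, the same argument for $2U$ gives
\[
\W^2(\lambda_s,\lambda_{s'})\le8\operatorname{gap}(L)+8\operatorname{gap}(\log y).
\]
A monotone $H$ has $\operatorname{gap}(H)\le\frac12|H(s)-H(s')|$. A concave $H$ has $\operatorname{gap}(H)\le\frac14|s-s'|\,|H'(s)-H'(s')|$. This proves \eqref{eq:Wnu} and \eqref{eq:Wlambda}.

Finally, $q\ge m^2$ and \eqref{eq:deriv} give $0\le m'\le my$. Equivalently $L'\le(\log y)'\le0$, and we integrate from $0$ to $s$.
\end{proof}

\begin{lemma}\label{lem:global}
For every $s$, with $\ell:=L(s)$,
\[
R(s)\le1+4|\ell|,\qquad h(s)\le16\,\bar v\,(1+|\ell|)e^{\ell_+}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Wnu}, $|a|^2\le4|\ell|$. For a unit vector $\omega$, Cauchy--Schwarz and (F3) give $(\omega^\top a')^2\le\var_{\nu_s}(p_s)\le q$. This bounds $R$. By Lemma~\ref{lem:transport}, $y\le\alpha e^{\ell_+}$ and $\W^2(\lambda_s,\lambda_0)\le8|\ell|$. Therefore $h\le\alpha e^{\ell_+}(2v/\alpha+16|\ell|)$.
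\end{proof}

\section{Leaving out one particle}\label{app:loo}

Write $w^i=w(\xi^i)$, $f^i=f(\xi^i)$ and $\hat f:=\sum_i\eta^if^i=\hat u-u_\tau$. Let
\[
S:=\log\sum_{i\ge2}w^i,\qquad \hat f_-:=e^{-S}\sum_{i\ge2}w^if^i .
\]
Then $\eta^1=p_S(\xi^1)$ and $\hat f=\eta^1f^1+(1-\eta^1)\hat f_-$.

Define a new expectation by $\Et[\,\cdot\,]:=\E[N\eta^1\,\cdot\,]$. It agrees with $\E$ on symmetric functions of the particles. Under $\Et$, the law of $(\xi^2,\dots,\xi^N)$ has density $e^{L(S)}$ relative to its original law, and the conditional law of $\xi^1$ given these particles is $\nu_S$.

\begin{lemma}\label{lem:loo}
We have
\[
|\E\hat f|^2\le\Et R(S),\qquad
\Big|\big(\E|\hat f|^2\big)^{1/2}-\big(\Et h(S)\big)^{1/2}\Big|^2\le2\,\Et R(S).
\]
\end{lemma}
\begin{proof}
By symmetry, $\E\hat f=\Et f^1=\Et a(S)$, which gives the first claim.

Put $Q:=\E|\hat f|^2$, $H:=\Et h(S)=\Et[\eta^1|f^1|^2]$ and $k(s):=\nu_s((1-p_s)f)$. By symmetry again,
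\[
Q=\Et[\hat f^\top f^1]=H+\Et[\hat f_-^\top k(S)].
\]
From \eqref{eq:deriv}, $k=ma-a'$, and so $|k|^2/q\le2R$. Moreover, since $\eta^1\le1$,
\[
\Et\big[q(S)|\hat f_-|^2\big]=\Et\big|(1-\eta^1)\hat f_-\big|^2=\Et\big|\hat f-\eta^1f^1\big|^2\le(\sqrt Q+\sqrt H)^2 .
\]
Cauchy--Schwarz now gives $|Q-H|\le(2\Et R(S))^{1/2}(\sqrt Q+\sqrt H)$. Divide by $\sqrt Q+\sqrt H$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\Omega(\ell):=(1+|\ell|)^2e^{2\ell_+}$. Then
\[
\Et\big[L(S)^2\,\Omega(L(S))\big]\le C\alpha,\qquad \Et\,\Omega(L(S))\le C .
\]
\end{lemma}
\begin{proof}
The second bound follows from the first, because $\Omega(\ell)\le C+\ell^2\Omega(\ell)$. Let $Z:=e^{L(S)}\in(0,N)$. For all $t>0$ we have $t(\log t)^2\Omega(\log t)\le C(t-1)^2(1+t)^2$. It therefore suffices to prove
\begin{equation}\label{eq:Z}
\E\big[(Z-1)^2(1+Z)^2\big]\le C\alpha .
\end{equation}
Since $\alpha\ge1/N$, we may assume $N\ge4$.

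\emph{The event $Z<1$.} Here $S>0$, and $L'\ge-1$ gives $Z\ge e^{-S}$. Write $p^i=p_0(\xi^i)$. Checking the cases $w^i\le2$ and $w^i\ge2$ shows that $\min\{w^i,2\}\le p^i+3(p^i)^2$. Hence
\[
1-Z\le\min\{e^S,2\}-1\le\Big|\sum_{i=1}^Np^i-1\Big|+3\sum_{i=1}^N(p^i)^2 .
\]
The two sums have means $1$ and $\alpha$, and both have variance at most $\alpha$. Thus $\E(1-Z)_+^2\le C\alpha$.

\emph{The event $Z>1$.} Let $1+4/N\le t<N$, and choose $s$ with $e^{L(s)}=t$. If $Z\ge t$, then $S\le s$, and so $\sum_{i\ge2}p_s(\xi^i)\le e^{S-s}\le1$. This sum has mean $(1-1/N)t\ge1+(t-1)/2$. By Lemma~\ref{lem:transport}, the second moments of its terms add up to at most $t\,y(s)\le t\min\{1,\alpha t\}$. By (F5),
\[
\Prob(Z\ge t)\le\exp\Big(-\frac{(t-1)^2}{8t\min\{1,\alpha t\}}\Big)\le
\begin{cases}e^{-(t-1)^2/(32\alpha)},&t\le2,\\ e^{-(t+1/\alpha)/64},&t\ge2.\end{cases}
\]
Integrating in $t$, the contribution of $Z>1$ to \eqref{eq:Z} is at most $C(N^{-2}+\alpha+e^{-1/(64\alpha)})\le C\alpha$.
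\end{proof}

\section{Slow variation of $m$}\label{app:slow}

Now let $\nabla c$ be $\kappa$-Lipschitz. For $\beta>0$, set $\Lambda(\beta):=\log\gamma(e^{-\beta c})$ and $K:=\beta\Lambda'-\Lambda$. These are finite and smooth, because $c$ lies above an affine function.

\begin{lemma}\label{lem:varent}
For $\beta>0$, $\ 2K(\beta)\le(1+\kappa\beta)\,\beta^2\Lambda''(\beta)$.
\end{lemma}
\begin{proof}
We follow the argument of \cite{chen}, with a change of variable. Put $\theta:=\beta/(1+\kappa\beta)$, so that $1/\beta=1/\theta-\kappa$. We claim that $\Lambda(\beta)/\beta$ is a convex function of $\theta$.

Suppose first that $c$ is Lipschitz and that $\frac\kappa2|\cdot|^2-c$ is convex. Replacing $\zeta$ by $\theta\zeta$ in (F4) gives
\[
\frac{\Lambda(\beta)}\beta=\sup_\zeta\E\Big[-c\Big(\mathcal B_1+\theta\int_0^1\zeta_t\,dt\Big)+\frac{\kappa\theta^2-\theta}{2}\int_0^1|\zeta_t|^2dt\Big].
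\]
The bracket is convex in $\theta$, because $|\int_0^1\zeta_t\,dt|^2\le\int_0^1|\zeta_t|^2dt$. Hence so is the supremum.

In general, let $c_j(\xi):=\inf_x\{c(\xi-x)+j|x|\}$ for $j>|\nabla c(0)|$. Each $c_j$ is Lipschitz, and $\frac\kappa2|\cdot|^2-c_j$ is a supremum of convex functions. Since $c_j\uparrow c$, dominated convergence proves the claim for $c$.

The derivative of $\Lambda/\beta$ with respect to $\theta$ is $K(\beta)(1+\kappa\beta)^2/\beta^2$, which is therefore nondecreasing. Differentiate it in $\beta$ and use $K'=\beta\Lambda''$.
\end{proof}

\begin{lemma}\label{lem:slow}
If $\epsilon\le1/25$ and $|L(s)|\le1/(10\epsilon)$, then $|m(s)-m(0)|\le25\,\epsilon\,m(0)$.
\end{lemma}
\begin{proof}
\emph{Step 1: tilts of $e^L$ are spread out.} For $\beta\in(0,1)$, Fubini's theorem and the beta integral give
\[
\int_\R e^{\beta t+L(t)}\,dt=Ne^{\Lambda(\beta)}\frac{\pi}{\sin\pi\beta}.
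\]
Let $\rho$ be the probability density proportional to $e^{\beta t+L(t)}$. Differentiating the logarithm of this identity shows that $\rho$ has mean $\Lambda'-\pi\cot\pi\beta$ and variance $\sigma^2=\Lambda''+\pi^2/\sin^2\pi\beta$. Its differential entropy is at most that of a Gaussian with the same variance:
\[
\log N-K(\beta)+\log\frac\pi{\sin\pi\beta}+\pi\beta\cot\pi\beta-\rho(L)\le\log\big(\sqrt{2\pi e}\,\sigma\big).
\]
Suppose that $m(s_\beta)=\beta$ for some $s_\beta$, and set
\[
J:=\beta\Big(\int(t-s_\beta)^2\rho(t)\,dt\Big)^{1/2}\ge\beta\sigma\ge1 .
\]
Concavity of $L$ gives $\rho(L)\le L(s_\beta)+J$, and Lemma~\ref{lem:varent} gives $K(\beta)\le\frac12(1+\kappa)J^2$. Also $\pi/\sin\pi\beta\ge1/\beta$ and $|\pi\cot\pi\beta|\le\sigma$. Therefore
\begin{equation}\label{eq:spread}
\log N-L(s_\beta)\le\tfrac12(1+\kappa)J^2+\log\big(\sqrt{2\pi e}\,J\big)+2J\le4(1+\kappa)J^2 .
\end{equation}

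\emph{Step 2: a fast change of $m$ would concentrate a tilt.} Let $s_1:=\min\{0,s\}$, $m_1:=m(s_1)$ and $r:=25\epsilon\le1$. Suppose the lemma fails. Since $m_1\le m(0)$, there is $s_2\in(s_1,\max\{0,s\}]$ with $m(s_2)=(1+r)m_1$. Take $\beta:=(1+r/2)m_1$, with $s_\beta\in[s_1,s_2]$. Then $L(s_\beta)\le1/(10\epsilon)\le\frac12\log N$, so \eqref{eq:spread} gives
\[
J\ge\frac1{\sqrt8\,\epsilon}>\frac{0.35}\epsilon .
\]

On the other hand, $m_1(s_2-s_1)\le|L(s)|\le1/(10\epsilon)$. The logarithmic derivative of $\rho$ is $\beta-m$. It is at least $rm_1/2$ to the left of $s_1$, and at most $-rm_1/2$ to the right of $s_2$. Under $\rho$, the distance to $[s_1,s_2]$ is therefore stochastically dominated by an exponential variable of rate $rm_1/2$, whose $L^2$ norm is $2\sqrt2/(rm_1)$. As $\beta\le\frac32m_1$,
\[
J\le\frac32\Big(\frac1{10\epsilon}+\frac{2\sqrt2}{25\epsilon}\Big)<\frac{0.32}\epsilon .
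\]
This is a contradiction.
\end{proof}

\section{Proof of Prop.~\ref{prop:main}}\label{app:main}

\subsection{Part 1}

We prove that
\begin{equation}\label{eq:goal}
\Et R(S)\le C\delta^2\bar v,\qquad \Et|h(S)-v|\le C\delta\bar v ,
\end{equation}
first with $\delta=\sqrt\alpha$ and then with $\delta=\sqrt{\epsilon/\alpha}$. Throughout, $\ell=L(s)$ and $\Omega=\Omega(\ell)$.

\medskip\noindent\textbf{Step 1: $\delta=\sqrt\alpha$.} This step does not use smoothness. We claim that for all $s$,
\begin{equation}\label{eq:point1}
R(s)\le C\alpha(\bar v+\ell^2)\,\Omega,\qquad |h(s)-v|\le C\bar v\,(\alpha+|\ell|)\,\Omega .
\end{equation}
If $2\alpha e^{\ell_+}>1$, multiply the two bounds of Lemma~\ref{lem:global} by $(2\alpha e^{\ell_+})^2$ and by $2\alpha e^{\ell_+}$ respectively. Since $\alpha,v\le\bar v$, this gives \eqref{eq:point1}.

Otherwise, Lemma~\ref{lem:transport} gives $y\le\alpha e^{\ell_+}\le\frac12$ between $0$ and $s$. Hence $|s|\le2|\ell|$ and $q(s)\ge\frac14$. The same lemma gives $|m(s)-m(0)|\le\alpha|\ell|e^{\ell_+}$, so by \eqref{eq:Wnu},
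\[
|a(s)|^2\le4\alpha\ell^2e^{\ell_+}.
\]
By \eqref{eq:deriv} and Cauchy--Schwarz, $|a'|\le\sqrt{yh}+\frac12|a|$. Thus $R\le8yh+3|a|^2$, and Lemma~\ref{lem:global} yields the first bound in \eqref{eq:point1}.

For the second bound, note that $e^{-|s|}\le p_s/p_0\le e^{|s|}$. Hence $|h(s)-v|\le(e^{3|s|}-1)v$, which is at most $C|\ell|v$ when $|\ell|\le1$. When $|\ell|>1$, use Lemma~\ref{lem:global}.

Now take expectations in \eqref{eq:point1} at $s=S$. Lemma~\ref{lem:moments} and Cauchy--Schwarz give \eqref{eq:goal}.

\medskip\noindent\textbf{Step 2: $\delta=\sqrt{\epsilon/\alpha}$.} If $\delta>1/10$, then $\sqrt\alpha\le10\delta$ and Step 1 applies. So assume $\epsilon\le\alpha/100$. We claim that for all $s$,
\begin{equation}\label{eq:point2}
R(s)\le C\epsilon\,\Omega,\qquad |h(s)-v|\le C\delta\bar v\,\Omega .
\end{equation}
Since $\epsilon=\delta^2\alpha\le\delta^2\bar v$, this and Lemma~\ref{lem:moments} imply \eqref{eq:goal}.

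If $20\epsilon|\ell|>1$, multiply the bounds of Lemma~\ref{lem:global} by $20\epsilon|\ell|$ and use $\epsilon\le\delta$. It remains to treat $|\ell|\le1/(20\epsilon)$.

Let $m_0:=m(0)$ and $\mathcal I:=\{t:|L(t)|\le1/(10\epsilon)\}$. This interval contains $0$, and it contains $[s,s+1]$ because $|L'|\le1$. By Lemma~\ref{lem:slow}, on $\mathcal I$ we have
\begin{equation}\label{eq:flat}
|m-m_0|=|y-\alpha|\le25\epsilon m_0\le\tfrac14\min\{m_0,\alpha\}.
\end{equation}
For $t,t'\in\mathcal I$, Lemma~\ref{lem:transport} then gives
\begin{equation}\label{eq:local}
|a(t)-a(t')|^2\le C\epsilon m_0|t-t'|,\qquad
\W^2(\lambda_t,\lambda_{t'})\le C\epsilon m_0\Big(|t-t'|+\frac1\alpha\Big).
\end{equation}

\emph{Bounds on $a$ and $h$.} By \eqref{eq:flat}, $m_0|s|\le2|\ell|$. Hence $|a(s)|^2\le C\epsilon|\ell|$, and $\W_s:=\W(\lambda_s,\lambda_0)$ satisfies $\W_s^2\le C\delta^2(1+|\ell|)$. Since $\lambda_0(|f|^2)=v/\alpha$,
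\[
|h(s)-v|\le|y(s)-\alpha|\,\frac v\alpha+y(s)\Big(2\sqrt{\frac v\alpha}\,\W_s+\W_s^2\Big)\le C\delta\bar v\,(1+|\ell|).
\]

\emph{Bound on $a'$.} By \eqref{eq:deriv}, $a'=yg$ with $g(t):=\lambda_t(f)-a(t)$. By \eqref{eq:local}, $|g(t)-g(s)|\le C\sqrt{\epsilon m_0/\alpha}$ for $t\in[s,s+1]$. Integrating $a'=yg$ over this interval and using \eqref{eq:flat},
\[
\tfrac34\alpha|g(s)|\le|a(s+1)-a(s)|+C\alpha\sqrt{\epsilon m_0/\alpha}\le C\sqrt{\epsilon m_0}.
\]
Thus $|a'(s)|^2\le C\epsilon m_0$.

\emph{Lower bound on $q$.} For $t\in[s,s+1]$ we have $p_s/e\le p_t\le p_s$ and $1-p_t\le e(1-p_s)$, so $q(t)\le e^3q(s)$. By \eqref{eq:deriv}, $2q\ge m-m'$. With \eqref{eq:flat},
\[
2e^3q(s)\ge\int_s^{s+1}(m-m')\,dt\ge\tfrac34m_0-\tfrac12m_0=\tfrac14m_0 .
\]
Therefore $|a'(s)|^2/q(s)\le C\epsilon$, which completes the proof of \eqref{eq:point2}.

\medskip\noindent\textbf{Step 3: conclusion.} Let $\delta$ be the smaller of the two values, or $\sqrt\alpha$ if $c$ is not smooth. Then $\delta\le1$, and Lemma~\ref{lem:loo} together with \eqref{eq:goal} gives
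\[
|\E\hat f|\le C\delta\sqrt{\bar v},\qquad \big|\E|\hat f|^2-v\big|\le C\delta\bar v .
\]
With $b:=u_\tau-u$, we have $\mse_{\rm MPPI}(u)=|b|^2+2b^\top\E\hat f+\E|\hat f|^2$. The middle term is at most $C\delta(|b|^2+\bar v)$ in absolute value. Since $|b|^2+\bar v=\cE(u)+\alpha$, part 1 follows.

\subsection{Part 2}

The Lebesgue density of $\lambda_0$ is proportional to $e^{-U}$, where now $U:=\frac12|\xi|^2+2\log(1+e^c)$. The gradient of $U$ is locally Lipschitz, and the first two derivatives of $U$ grow at most polynomially. Let $\omega$ be a unit vector orthogonal to $\lambda_0(\nabla c)$. Almost everywhere,
\[
\partial_\omega^2U=1+2(1-p)\,\partial_\omega^2c+2p(1-p)(\partial_\omega c)^2\le1+2\kappa+\tfrac12(\partial_\omega c)^2 .
\]
The function $\partial_\omega c$ is $\kappa$-Lipschitz and has mean zero under $\lambda_0$. So (F3) gives $\lambda_0(\partial^2_\omega U)\le(1+\kappa)^2$.

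Integration by parts gives $\cov_{\lambda_0}(\omega^\top\xi,\partial_\omega U)=1$ and $\lambda_0((\partial_\omega U)^2)=\lambda_0(\partial_\omega^2U)$. By Cauchy--Schwarz, $\var_{\lambda_0}(\omega^\top\xi)\ge(1+\kappa)^{-2}$. The row space of $P$ contains $d-1$ orthonormal vectors $\omega$ of this kind. Hence
\[
\frac v\alpha=\lambda_0(|f|^2)\ge\frac{d-1}{(1+\kappa)^2}.
\]
Inserting this into part 1 gives \eqref{eq:main}.

\subsection{Part 3}

The bound \eqref{eq:main} gives the upper bound for all $N\ge2$, and the lower bound for $N\ge N_0(\kappa)$. For the remaining $N$, it suffices to show that $\cE(u)\le e^2(3N+2)\,\mse_{\rm MPPI}(u)$.

Let $g:=f+b$, so that $\hat u-u=\sum_i\eta^ig(\xi^i)$. The identity $x^{-2}=\int_0^\infty te^{-tx}dt$ shows that the cross terms are nonnegative:
\[
\E\big[\eta^1\eta^2g(\xi^1)^\top g(\xi^2)\big]=\int_0^\infty t\,\gamma(e^{-tw})^{N-2}\,\big|\gamma(we^{-tw}g)\big|^2dt\ge0 .
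\]
Since $\sum_iw^i\le\prod_i(1+w^i)$, we have $\eta^1\ge p^1\prod_{i\ge2}(1-p^i)$. The last product is independent of $\xi^1$ and has mean $(1-1/N)^{N-1}\ge1/e$. Hence
\[
\mse_{\rm MPPI}(u)\ge e^{-2}A,\qquad A:=N\gamma(p^2|g|^2).
\]
Finally, $|b|^2=|N\gamma(pg)|^2\le NA$ and $v\le2A+2|b|^2$. Thus $\cE(u)\le(3N+2)A$. \qed

\section{Proof of Prop.~\ref{prop:ips}}\label{app:ips}

With $\Theta:=(I_d-\Sigma)(I_d+\Sigma)^{-1}$,
\[
\hat u_{\rm IPS}-u^{\rm opt}=\tfrac12\Theta x_0+\tfrac12(I_d+\Theta)(\hat Y-x_0)-\tfrac12(I_d-\Theta)\hat W .
\]
For Gaussian samples, $\Sigma$, $\hat Y$ and $\hat W$ are independent, and the two means have covariance $I_d/N$. Rotation invariance gives $\E\Theta^2=rI_d$. Expanding the square proves the identity.

For the bound on $r$, use $\Theta^2\preceq I_d$, $\Theta^2\preceq(\Sigma-I_d)^2$ and the Wishart moment $\E\tr(\Sigma-I_d)^2=d(d+1)/(N-1)$. \qed

\section{Proof of Prop.~\ref{prop:single}}\label{app:single}

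By \eqref{eq:main} with $\kappa=1$, it suffices to evaluate $\cE:=\cE(u^{\rm opt})$. In this appendix $c=\frac12|\xi+z|^2$, and $\tau$ is not normalized. Put
\[
F(\xi):=\xi+\frac z2,\qquad b:=N\gamma(pF),\qquad \lambda:=\frac{Np^2\gamma}{\alpha},
\]
so that $\cE=|b|^2+\alpha\lambda(|F-b|^2)$. We also use the tilted measures
\[
\mu_\beta:=\Gibbs{\gamma}{\beta c}=\normal\Big(-\frac{\beta z}{1+\beta},\frac{I_d}{1+\beta}\Big).
\]

\subsection{Reduction to $\alpha$}

Gaussian integration by parts gives $\gamma(p\,\xi)=-\gamma\big(p(1-p)(\xi+z)\big)$. This rearranges to
\begin{equation}\label{eq:stein}
b=\tfrac\alpha2\,\lambda(\xi+z).
\end{equation}
Suppose that $\Div{\lambda}{\mu_\beta}=o(d)$ for some bounded sequence $\beta$. By (F6), $\W(\lambda,\mu_\beta)=o(\sqrt d)$. It follows that $b=\alpha\big(\frac{z}{2(1+\beta)}+o(\sqrt d)\big)$ and $\lambda(|F-b|^2)=\mu_\beta(|F-b|^2)+o(d)$. Therefore
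\begin{equation}\label{eq:reduce}
\cE=\alpha\Big[\frac d{1+\beta}+\frac{\alpha+(1-\beta-\alpha)^2}{4(1+\beta)^2}\,|z|^2+o(d)\Big].
\end{equation}

The definitions of $\tau$ and $\alpha$ make sense for real $N>1$. For a fixed cost, $\tau$ increases with $N$. So $\alpha=\gamma(p^2)/\gamma(p)$ is nonincreasing in $N$, by Lemma~\ref{lem:transport}.

\subsection{A local limit theorem}

Let $k\in\{1,2\}$ and $\beta\in[0,k]$, and put $G_{k,\beta}(x):=e^{(k-\beta)x}(1+e^x)^{-k}\le1$. A change of measure gives
\begin{equation}\label{eq:tilt}
N\gamma(p_s^k)=Ne^{\Lambda(\beta)-\beta s}\,I_{k,\beta}(s),\qquad I_{k,\beta}(s):=\mu_\beta\big(G_{k,\beta}(-c-s)\big).
\end{equation}
In the same way,
\begin{equation}\label{eq:density}
\frac{d\lambda}{d\mu_\beta}\le\frac1{I_{2,\beta}(\log\tau)} .
\end{equation}

Under $\mu_\beta$, the variable $2(1+\beta)c$ is noncentral chi-square with $d$ degrees of freedom, and $\sigma_\beta^2$ is of order $d$. Consider the standardized variable $(-c-\Lambda'(\beta))/\sigma_\beta$. Its cumulants of order $j\ge3$ are $O(d^{1-j/2})$, so it is asymptotically standard normal. Its characteristic function at $x$ has modulus at most $\big(1+x^2/((1+\beta)^2\sigma_\beta^2)\big)^{-d/4}$, which for $d\ge4$ lies below a fixed integrable function. By Fourier inversion, its density converges uniformly to $\varphi$.

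For $0<\beta<k$ we have $\int_\R G_{k,\beta}=\Gamma(\beta)\Gamma(k-\beta)$. Hence, if $(s-\Lambda'(\beta))/\sigma_\beta\to t$, dominated convergence gives
\begin{align}
I_{k,\beta}(s)&\sim\Gamma(\beta)\Gamma(k-\beta)\,\varphi(t)/\sigma_\beta&&\text{if }\beta\to\beta_0\in(0,k),\ t\in\R,\label{eq:llt}\\
I_{k,\beta}(s)&\to\Phi(t)&&\text{if }\beta=k,\ t\in[-\infty,\infty].\label{eq:clt}
\end{align}
Whenever \eqref{eq:llt} applies with $k=2$ and $s=\log\tau$, the bound \eqref{eq:density} gives $\Div{\lambda}{\mu_\beta}=O(\log d)$, and so \eqref{eq:reduce} holds.

\subsection{The four parts}

\textbf{Part 1.} First let $\beta_0>0$. By \eqref{eq:tilt} and \eqref{eq:llt}, at $s=\Lambda'(\beta)\pm d^{1/4}$ the quantity $N\gamma(p_s)$ is of order $d^{-1/2}\exp(\mp\beta d^{1/4})$. So for large $d$, $\log\tau$ lies between these two points. Applying \eqref{eq:llt} at $s=\log\tau$ with $t=0$,
\[
\alpha=\frac{I_{2,\beta}(\log\tau)}{I_{1,\beta}(\log\tau)}\to\frac{\Gamma(2-\beta_0)}{\Gamma(1-\beta_0)}=1-\beta_0 .
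\]
Now \eqref{eq:reduce} gives the claim.

If $\beta_0=0$, the case just proved and the monotonicity of $\alpha$ in $N$ show that $\alpha\to1$. Moreover $\Div{\lambda}{\mu_0}\le\log(N/\alpha)=o(d)$. So \eqref{eq:reduce} applies with $0$ in place of $\beta$, and gives $\cE\sim d+|z|^2/4$, as required.

\medskip\noindent\textbf{Part 2.} Let $t_1\to t\in(-\infty,\infty]$. For fixed $x$ and $s=\log N+\Lambda(1)+x$, \eqref{eq:tilt} and \eqref{eq:clt} give $N\gamma(p_s)\to e^{-x}\Phi(t)$. By monotonicity in $s$,
\begin{equation}\label{eq:tau}
\tau\sim Ne^{\Lambda(1)}\Phi(t).
\end{equation}
For finite $t$, it follows that
\[
\alpha=\frac{I_{2,1}(\log\tau)}{I_{1,1}(\log\tau)}\sim\frac{\varphi(t)}{\sigma_1\Phi(t)}\to0 .
\]
Apply \eqref{eq:reduce} with $\beta=1$. By monotonicity in $N$, we also have $\alpha\to0$ when $t_1\to\infty$.

\medskip\noindent\textbf{Part 3.} By \eqref{eq:tau}, $\log\tau=\Lambda'(\beta)+o(1)$. Hence \eqref{eq:tilt} and \eqref{eq:llt} give
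\[
\alpha\sim Ne^{-K(\beta)}\,\frac{\Gamma(\beta)\Gamma(2-\beta)}{\sqrt{2\pi}\,\sigma_\beta}.
\]
Apply \eqref{eq:reduce}, using $\alpha\to0$.

\medskip\noindent\textbf{Part 4.} Passing to subsequences, we may assume that $t_1$ and $t_2$ converge in $[-\infty,\infty]$.

Suppose $\lim t_1<\infty$. Then $t_2\to-\infty$ and $\log N=O(d)$, so $\mse\le\E\max_i|F(\xi^i)|^2=O(d)$. On the other hand, $\cE_\infty$ grows exponentially, because $\frac d2\log\frac43+\frac16|z|^2-\log N_1\ge0.04\,d$. Both $\mse/\cE_\infty$ and $\Phi(t_2)$ therefore tend to zero.

Suppose $t_1\to\infty$. Note that $\cE_\infty=N^{-1}e^{\Lambda(2)-2\Lambda(1)}\mu_2(|F|^2)$, and that $|F|^2/\mu_2(|F|^2)\to1$ in $L^1(\mu_2)$. The change of measure in \eqref{eq:tilt}, together with \eqref{eq:clt} and \eqref{eq:tau}, gives
\[
A:=\alpha\lambda(|F|^2)=\frac{Ne^{\Lambda(2)}}{\tau^2}\,\mu_2\big(G_{2,2}(-c-\log\tau)\,|F|^2\big)=\big(\Phi(t_2)+o(1)\big)\,\cE_\infty .
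\]
The same computation without $|F|^2$ gives $\alpha d=O(\cE_\infty)$. By \eqref{eq:stein} and $\alpha\to0$,
\[
|b|^2\le\alpha\big(A+\alpha|z|^2\big)=o(\cE_\infty).
\]
Since $|\sqrt v-\sqrt A|\le|b|$, we conclude that $\cE=A+o(\cE_\infty)$. \qed

\end{document}
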